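# A short proof of the central limit theorem for dynamic poverty indexes

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the central limit theorem of D'Amico, De Blasis and Regnault (2020) for the dynamic Headcount ratio, Income-gap ratio, Gini index and Sen index. The contribution has two parts. First, we show that the theorem is false as printed, because three of its four limiting variances are wrong. Second, we prove it with the correct variances, under the same assumptions. Up to a convergent factor, each index error is exactly an average of independent variables minus, for the Gini and Sen indexes, one common remainder. This remainder is non-negative, so it is enough to compute its mean. No theory of U-statistics, L-statistics or empirical processes is used, and neither is the delta method. The published parameters for Italian households illustrate the size of the correction.

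## 1. Introduction

Since Sen (1976), poverty has been described by how many people are poor, how far they fall below the poverty line, and how unequal their incomes are. The Headcount ratio, the Income-gap ratio and the Gini index of the poor measure these three aspects, and the Sen index combines them. D'Amico and Regnault (2018) made the four indexes dynamic by letting agents move between income classes according to a Markov process. D'Amico, De Blasis and Regnault (2020), hereafter DDR, then stated a central limit theorem for each index. This is their Proposition 5, and its proof relies on a theorem of Li et al. (2001) on L-statistics.

At a fixed time the incomes in this model are independent and identically distributed, so the static literature applies, and there asymptotic normality is well known. Hoeffding (1948) obtained it for the Gini index from his theory of U-statistics, and Bishop et al. (1997) followed that route for the Sen index and its components. Davidson (2009) approximated the estimators by sums of independent variables. Lo and Sall (2014) gave empirical-process representations for a large family of indexes under regularity conditions. Recently, Sreelakshmi et al. (2026) studied an estimator of the Sen index that is a ratio of two U-statistics.

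The simplest complete argument known to us is the one through U-statistics. Written out, it projects a double sum onto single sums, bounds the second moment of what is left, and applies the multivariate central limit theorem and the delta method.

In this paper we shorten that argument. What is left after the projection has a sign, so its first moment controls it, and that moment is found by counting the diagonal terms of the double sum. Clearing denominators then replaces the delta method. The only limit theorems needed are the one-dimensional central limit theorem and Slutsky's lemma.

The ingredients are classical. The decomposition is that of Hoeffding (1948). The remainder is the distance of Cramér (1928), whose expression through absolute differences and whose mean are familiar from energy statistics (Székely and Rizzo, 2013). Bounding a linearisation error by a norm of the empirical distribution error is the method of Boos (1979). We claim only the resulting short proof and the correction of DDR.

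The correction cannot be avoided. **Parts ii)–iv) of Proposition 5 in the arXiv version of DDR are false as printed, so no proof of that literal statement exists.** We prove all four convergences, with no additional assumption, and with the correct variances. We also prove that the printed variances differ from these.

Section 2 gives the model and the results, Section 3 evaluates the correction on Italian data, and Section 4 concludes. The proofs are in the Appendix.

## 2. The stochastic model and the confidence sets

We first recall the model and the indexes. We then state an auxiliary lemma and the main result, and compare the latter with the statement in DDR.

Agent $h\in\{1,\dots,N\}$ has income $Y_h(t)$ at time $t\ge0$. Given thresholds $0<y_{ep}<y_p$, the agent's class $C_h(t)$ is $1$ if $Y_h(t)\le y_{ep}$, is $2$ if $y_{ep}<Y_h(t)\le y_p$, and is $3$ otherwise. The assumptions are those of DDR.

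**A1′:** the population size $N$ tends to infinity.

**A2:** the income processes of different agents are independent.

**A3:** each class process is an ergodic Markov process with the same initial law $\mu$ and the same generator $\mathbf\Lambda$.

**A4:** given $C_h(t)=i$, and whatever the past incomes, $Y_h(t)$ has a distribution function $F_i$ that depends on neither $h$ nor $t$ and has a finite second moment.

We fix $t$ and omit it from the notation. Let $\mathcal P=\{h\le N: Y_h\le y_p\}$ be the set of poor agents and let $n=|\mathcal P|$. Their mean income and mean absolute difference are
$$
m_N=\frac1n\sum_{h\in\mathcal P}Y_h,\qquad \Delta_N=\frac1{n^2}\sum_{h,l\in\mathcal P}|Y_h-Y_l|.
$$

**Definition 1.** The dynamic Headcount ratio, Income-gap ratio, Gini index and Sen index are
$$
\mathbb H_N=\frac nN,\qquad \mathbb I_N=1-\frac{m_N}{y_p},\qquad \mathbb G_N=\frac{\Delta_N}{2m_N},\qquad \mathbb S_N=\mathbb H_N\big[\mathbb I_N+(1-\mathbb I_N)\mathbb G_N\big].
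$$
An index may be given any value on the event where a denominator vanishes.

Put $p_i=(\mu'e^{t\mathbf\Lambda})_i$. By **A2**–**A4**, the incomes $Y_1,Y_2,\dots$ are i.i.d. with distribution function $\sum_i p_iF_i$. An agent is therefore poor with probability $\mathbb H_\infty=p_1+p_2$, and the income of a poor agent has distribution function
$$
F=q_1F_1+q_2F_2,\qquad q_i=p_i/\mathbb H_\infty .
$$
Let $Y$ have distribution function $F$, and set
$$
m=\mathbb E[Y],\qquad g(y)=\mathbb E|y-Y|,\qquad \Delta=\mathbb E[g(Y)].
$$
The indexes of the infinite economy are $\mathbb H_\infty$ and
$$
\mathbb I_\infty=1-\frac m{y_p},\qquad \mathbb G_\infty=\frac{\Delta}{2m},\qquad \mathbb S_\infty=\mathbb H_\infty\big[\mathbb I_\infty+(1-\mathbb I_\infty)\mathbb G_\infty\big].
$$
Here, as in DDR, $\mathbb I_\infty$ is defined only if $\mathbb H_\infty>0$, and $\mathbb G_\infty$ and $\mathbb S_\infty$ only if moreover $m\neq0$. These conditions are understood whenever the corresponding quantities appear. The distributions $F_i$ may have atoms, and incomes may be negative.

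**Remark 2.** These quantities are explicit in the class parameters. For $i=1,2$, let $y_i$ be the mean of $F_i$, let $g_i(y)=\int|y-x|\,dF_i(x)$, and let $\bar z_i=\int g_i\,dF_i$. Every income in class 2 exceeds every income in class 1, so
$$
g(y)=\begin{cases}q_1g_1(y)+q_2(y_2-y), & y\le y_{ep},\\ q_1(y-y_1)+q_2g_2(y), & y_{ep}<y\le y_p,\end{cases}\tag{1}
$$
and
$$
m=q_1y_1+q_2y_2,\qquad \Delta=q_1^2\bar z_1+2q_1q_2(y_2-y_1)+q_2^2\bar z_2.\tag{2}
$$
Our centring constants are thus those of DDR, apart from a misprint in their formula (9), where $\bar z_1$ is multiplied by $p_2^2$ instead of $p_1^2$.

For a function $f$, write
$$
M_N(f)=\frac1N\sum_{h=1}^N f(Y_h)\mathbf 1_{\{Y_h\le y_p\}},
$$
which is an average of $N$ i.i.d. variables. The following lemma reduces the double sum in $\Delta_N$ to such an average.

**Lemma 3.** *Define $r_N=0$ if $n=0$, and otherwise define $r_N$ by*
$$
\tfrac12\,\mathbb H_N\Delta_N=M_N\big(g-\tfrac12\Delta\big)-r_N.\tag{3}
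$$
*Then $r_N\ge0$ and $\mathbb E[r_N]\le \Delta/(2N)$.*

**Proof:** See Appendix.

We can now state the main result, in which $\mathcal N(0,0)$ means the point mass at zero.

**Proposition 4.** *Under **A1′**–**A4**, for every $t\ge0$:*

*i)* $\ \sqrt N(\mathbb H_N-\mathbb H_\infty)\xrightarrow{\mathcal L}\mathcal N(0,V_H)$, *where*
$$V_H=\mathbb H_\infty(1-\mathbb H_\infty);$$

*ii)* $\ \sqrt N(\mathbb I_N-\mathbb I_\infty)\xrightarrow{\mathcal L}\mathcal N(0,V_I)$, *where*
$$V_I=\frac{\operatorname{Var}(Y)}{y_p^2\,\mathbb H_\infty};$$

*iii)* $\ \sqrt N(\mathbb G_N-\mathbb G_\infty)\xrightarrow{\mathcal L}\mathcal N(0,V_G)$, *where*
$$V_G=\frac{\operatorname{Var}\big(g(Y)-\mathbb G_\infty Y\big)}{m^2\,\mathbb H_\infty};$$

*iv)* $\ \sqrt N(\mathbb S_N-\mathbb S_\infty)\xrightarrow{\mathcal L}\mathcal N(0,V_S)$, *where*
$$V_S=(1-\mathbb H_\infty)\frac{\mathbb S_\infty^2}{\mathbb H_\infty}+\frac{\mathbb H_\infty}{y_p^2}\operatorname{Var}\big(g(Y)-Y\big).$$

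**Proof:** See Appendix.

Confidence sets follow at once. Let $\Phi$ be the standard normal distribution function and let $z_\alpha=\Phi^{-1}(1-\alpha/2)$. If $V_S>0$, then
$$
\mathbb P\Big(|\mathbb S_N-\mathbb S_\infty|\le z_\alpha\sqrt{V_S/N}\Big)\longrightarrow1-\alpha,
$$
and likewise for the other three indexes.

**Remark 5.** Part i) agrees with DDR. To describe their other variances, let $Z,Z'$ be independent copies of $Y_h\mathbf 1_{\{Y_h\le y_p\}}$. The printed values are
$$
V_I^*=\frac{\operatorname{Var}(Z)}{y_p^2\,\mathbb H_\infty^2},\qquad V_G^*=\frac{J-\Theta^2}{4\,\mathbb H_\infty^2(\mathbb E[Z])^2},\qquad V_S^*=(1-\mathbb H_\infty)\frac{\mathbb S_\infty^2}{\mathbb H_\infty}.
$$
Here $J=\mathbb E\big[(\mathbb E[\,|Z-Z'|\mid Z\,])^2\big]$, and $\Theta=\mathbb H_\infty^2\Delta$ is the value in their formula (13). Each of the three derivations replaces a random centring by its limit inside an expression multiplied by $\sqrt N$. That step discards a fluctuation of the same order as the one retained.

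**Proposition 6.** *Parts ii)–iv) of Proposition 5 of DDR are false. More precisely:*

*a) If $p_1,p_2,p_3>0$ and $m\ne0$, then $V_I^*>V_I$ and $V_S^*<V_S$.*

*b) Let $\mu$ be uniform, let all off-diagonal entries of $\mathbf\Lambda$ equal $1$, and take $y_{ep}=1$, $y_p=2$ and $Y_h(t)=C_h(t)$. Then **A2**–**A4** hold and, at every time,*
$$
(V_I,V_G,V_S)=\Big(\frac3{32},\frac1{216},\frac7{96}\Big),\qquad (V_I^*,V_G^*,V_S^*)=\Big(\frac38,\frac{31}{72},\frac1{32}\Big).
$$

**Proof:** See Appendix.

For an irreducible generator all the $p_i$ are positive at every $t>0$, so part a) describes the typical situation.

## 3. Empirical application

We take the estimates that DDR report for $N=914$ Italian households and treat them as the true parameters. In 1998, $(p_1,p_2)=(0.050,0.068)$ and $y_p=5479.50$ euro. The class means are $y_1=2136.62$ and $y_2=4488.47$, and the class standard deviations are $s_1=977.95$ and $s_2=613.02$.

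For the Income-gap ratio, we use
$$
\operatorname{Var}(Y)=q_1s_1^2+q_2s_2^2+q_1q_2(y_2-y_1)^2 .
$$
This gives $V_I\approx0.557$, against $V_I^*\approx3.59$. The half-width of the 95% set is therefore about $0.048$ rather than $0.123$.

For the Sen index, these summary statistics give a bound. The Cauchy–Schwarz inequality gives $\bar z_i\le\sqrt2\,s_i$. By (2), $\Delta\le1685$, and hence $V_S^*\le0.236\,\mathbb H_\infty$. By (1), the means of $g(Y)-Y$ in the two poor classes differ by
$$
q_1\bar z_1-q_2\bar z_2+2q_2(y_2-y_1)\ \ge\ q_2\big(2(y_2-y_1)-\sqrt2\,s_2\big)\ \ge\ 2210 .
$$
Keeping only the variance between the classes, we get
$$
V_S-V_S^*\ \ge\ \mathbb H_\infty\, q_1q_2\,(2210/y_p)^2\ \ge\ 0.0397\,\mathbb H_\infty .
$$
So $V_S$ exceeds $V_S^*$ by more than 16%, and a nominal 95% set based on $V_S^*$ has limiting coverage below 93.1%. The variance $V_G$ depends on the income distributions within the classes and is not determined by these statistics.

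## 4. Conclusion

The four dynamic poverty indexes are asymptotically normal under the assumptions of DDR, but three of the limiting variances must be replaced by those of Proposition 4. The proof needs one estimate, for a non-negative remainder with mean of order $1/N$.

The confidence sets describe the fluctuations of a finite economy at a fixed time, with known parameters. Sets that are uniform in time, or that allow for the estimation of $\mathbf\Lambda$, would need further arguments.

## Appendix A. Mathematical proofs

We use two textbook limit theorems (van der Vaart, 1998, Chapter 2).

- *Central limit theorem.* If $X_1,X_2,\dots$ are i.i.d. with finite variance $v$, then $N^{-1/2}\sum_{h\le N}(X_h-\mathbb E[X_h])\xrightarrow{\mathcal L}\mathcal N(0,v)$.
- *Slutsky's lemma.* If $T_N\xrightarrow{\mathcal L}T$, and if $a_N\to0$ and $b_N\to b\ne0$ in probability, then $(T_N+a_N)/b_N\xrightarrow{\mathcal L}T/b$.

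### Proof of Lemma 3

For $n\ge1$, definition (3) reads
$$
r_N=\frac nN\Big(\frac1n\sum_{h\in\mathcal P}g(Y_h)-\frac\Delta2-\frac{\Delta_N}2\Big).\tag{A.1}
$$

*The sign.* For distribution functions $A,B$ with finite means, let $d(A,B)=\iint|u-v|\,dA(u)\,dB(v)$. Since $|u-v|=\int(\mathbf 1_{\{u\le x<v\}}+\mathbf 1_{\{v\le x<u\}})\,dx$, Tonelli's theorem gives
$$
d(A,B)=\int\big[A(1-B)+B(1-A)\big]\,dx .
$$
Therefore
$$
d(A,B)-\tfrac12d(A,A)-\tfrac12d(B,B)=\int(A-B)^2\,dx\ \ge\ 0 .
$$
Take for $A$ the empirical distribution function of the incomes of the poor, and take $B=F$. The left side is then the bracket in (A.1), so $r_N\ge0$.

*The mean.* Given $\mathcal P$, the $n$ incomes of the poor are i.i.d. with distribution function $F$. Thus each $g(Y_h)$ has conditional mean $\Delta$. So does each of the $n^2$ terms $|Y_h-Y_l|$ in $\Delta_N$, except the $n$ diagonal terms, which vanish. Hence, for $n\ge1$,
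$$
\mathbb E[r_N\mid\mathcal P]=\frac nN\Big(\Delta-\frac\Delta2-\Big(1-\frac1n\Big)\frac\Delta2\Big)=\frac\Delta{2N}.
$$
As $r_N=0$ for $n=0$, the bound follows. ∎

### Proof of Proposition 4

Part i) is the central limit theorem for the Bernoulli variables $\mathbf 1_{\{Y_h\le y_p\}}$.

More generally, let $\mathbb E[f(Y)^2]<\infty$. The summands of $M_N(f)$ have mean $\mathbb H_\infty\mathbb E[f(Y)]$ and second moment $\mathbb H_\infty\mathbb E[f(Y)^2]$, so
$$
\sqrt N\big(M_N(f)-\mathbb H_\infty\mathbb E[f(Y)]\big)\xrightarrow{\mathcal L}\mathcal N\Big(0,\ \mathbb H_\infty\operatorname{Var}\big(f(Y)\big)+\mathbb H_\infty(1-\mathbb H_\infty)\big(\mathbb E[f(Y)]\big)^2\Big).\tag{A.2}
$$
By **A4** and the bound $0\le g(y)\le|y|+\mathbb E|Y|$, this applies to every linear combination of $1$, $y$ and $g$, where $y$ denotes the identity function.

In particular, $\mathbb H_N=M_N(1)\to\mathbb H_\infty$ and $\mathbb H_Nm_N=M_N(y)\to\mathbb H_\infty m$ in probability. The denominators in Definition 1 are therefore non-zero with probability tending to one, and we may work on that event. Also, Lemma 3 and Markov's inequality give $\sqrt N\,r_N\to0$ in probability.

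Definition 1 and (3) now yield three exact identities:
$$
\begin{aligned}
y_p\mathbb H_N\,(\mathbb I_N-\mathbb I_\infty)&=\mathbb H_N(m-m_N)&&=M_N(m-y),\\
\mathbb H_Nm_N\,(\mathbb G_N-\mathbb G_\infty)&=\mathbb H_N\big(\tfrac12\Delta_N-\mathbb G_\infty m_N\big)&&=M_N\big(g-\mathbb G_\infty y-\tfrac12\Delta\big)-r_N,\\
y_p\,\mathbb S_N&=\mathbb H_N\big(y_p-m_N+\tfrac12\Delta_N\big)&&=M_N\big(y_p-y+g-\tfrac12\Delta\big)-r_N .
\end{aligned}
$$
Under $F$, the three functions on the right have respective means
$$
0,\qquad \tfrac12\Delta-\mathbb G_\infty m=0,\qquad y_p-m+\tfrac12\Delta=y_p\,\mathbb S_\infty/\mathbb H_\infty .
$$
Apply (A.2) to each function. By Slutsky's lemma we may drop $\sqrt N\,r_N$ and divide by the factors on the left, whose limits are $y_p\mathbb H_\infty$, $\mathbb H_\infty m$ and $y_p$. We obtain the convergences ii), iii) and iv), with respective variances
$$
\frac{\mathbb H_\infty\operatorname{Var}(Y)}{y_p^2\,\mathbb H_\infty^2},\qquad
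\frac{\mathbb H_\infty\operatorname{Var}\big(g(Y)-\mathbb G_\infty Y\big)}{\mathbb H_\infty^2m^2},\qquad
\frac{\mathbb H_\infty\operatorname{Var}\big(g(Y)-Y\big)}{y_p^2}+(1-\mathbb H_\infty)\frac{\mathbb S_\infty^2}{\mathbb H_\infty}.
$$
These are $V_I$, $V_G$ and $V_S$. ∎

### Proof of Proposition 6

Limits in law are unique, so it suffices to compare variances.

*a)* We have $\operatorname{Var}(Z)=\mathbb H_\infty\operatorname{Var}(Y)+\mathbb H_\infty(1-\mathbb H_\infty)m^2$. Therefore
$$
V_I^*-V_I=\frac{(1-\mathbb H_\infty)m^2}{y_p^2\,\mathbb H_\infty}>0 .
$$
Next, $V_S-V_S^*=\mathbb H_\infty\operatorname{Var}(g(Y)-Y)/y_p^2$, and $y-g(y)=2\,\mathbb E[\min(y,Y)]-m$. Suppose $y\le y_{ep}<y'$. Then $\min(y',Y)\ge\min(y,Y)$, with strict inequality on the event $\{Y>y_{ep}\}$, which has probability $q_2>0$. So $y-g(y)$ is strictly larger at every income of class 2 than at every income of class 1. Both classes have positive probability, and thus $\operatorname{Var}(g(Y)-Y)>0$.

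*b)* The chain is irreducible and stationary, and $F_i$ is the point mass at $i$, so the assumptions hold. The variable $Y$ is uniform on $\{1,2\}$, and $g(1)=g(2)=\frac12$. Hence
$$
\mathbb H_\infty=\tfrac23,\quad m=\tfrac32,\quad \operatorname{Var}(Y)=\tfrac14,\quad \Delta=\tfrac12,\quad \mathbb G_\infty=\tfrac16,\quad \mathbb S_\infty=\tfrac14 .
$$
Proposition 4 gives $V_I=\frac3{32}$, $V_G=\frac1{216}$ and $V_S=\frac1{32}+\frac1{24}=\frac7{96}$.

The variable $Z$ is uniform on $\{0,1,2\}$. So $\mathbb E[Z]=1$, $\operatorname{Var}(Z)=\frac23$ and $J=\frac13\big(1+\frac49+1\big)=\frac{22}{27}$, while $\Theta=\frac29$. This gives $V_I^*=\frac38$, $V_G^*=\frac{31}{72}$ and $V_S^*=\frac1{32}$.

Finally, Lemma 4 of DDR allows other readings of $V_G^*$, and none of them repairs it. That lemma defines $\Theta$ as $\mathbb E|Z-Z'|$, which here is $\frac89$, and its formula (15) evaluates $J$ here as $\frac2{27}$. Using both definitions, $(J,\Theta)=(\frac{22}{27},\frac89)$, or both evaluations, $(J,\Theta)=(\frac2{27},\frac29)$, gives $\frac1{72}$, which is still not $\frac1{216}$. The remaining combination gives a negative number. ∎
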